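# A Universal Virtual Coupler and the Exact Z-Width of Series Damped Elastic Actuation under Loop Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity bounds for series elastic actuation (SEA) and series damped elastic actuation (SDEA) are usually derived for one control architecture at a time. A virtual coupler that accepts every passive environment is expected to cost further performance. We show that it need not. Consider a known linear SDEA with any number of axes, no actuator saturation, and a constant loop delay $\tau>0$. We construct one lossless two-port such that a controller, linear or not, makes the device passive *if and only if* it acts as a passive termination of this two-port. For Lipschitz controllers and terminations, the correspondence is one-to-one. We then characterize the continuous static force laws that can be rendered passively, up to a Lipschitz condition and an arbitrarily small margin. The stiffness limit is set by the least work needed to displace the unpowered device within one delay interval, and the inertia limit by the least work needed to give it an impulse. A single two-port passive design approaches both limits. For undamped SEA we also find both limits exactly, and show that motor-side feedback alone approaches them.

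## I. Introduction

A robot that must remain stable against every passive operator is designed to be passive at its interaction port [2]. This requirement restricts the range of impedances that it can display, known as its Z-width [3]. When the virtual environment is unknown in advance, the device and its controller are designed as a passive two-port, usually with the help of a virtual coupler [4], [5].

Mengilli, Caliskan, Orhan and Patoglu [1] carried out this program for SDEA under velocity-sourced impedance control (VSIC) with a spring-damper coupler. They proved that this architecture needs both physical and virtual damping, and found that it can render a stiffness above that of the physical spring. They left other architectures and other couplers open.

Three questions follow. Is there a best virtual coupler? How much performance is lost by making the design independent of the environment? What does the physical damper provide when the controller is arbitrary?

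Our bounds show that, without some limit on the speed of the controller, SDEA has no finite stiffness limit. We therefore impose a loop delay $\tau>0$ and leave the architecture free.

*Contributions:* For a known linear plant without saturation, we prove the following.

1. SDEA has an explicit lossless coupler that is universal. Every passive closed loop, including nonlinear and time-varying ones, is passive at the environment port of this coupler, and conversely. Within the Lipschitz class, this parametrizes all passive controllers (Theorem 1).
2. Every continuous, passively rendered force law is the gradient of a potential that is bounded below and has curvature at most an explicit matrix $K_\tau$. Conversely, such a law can be rendered if it is Lipschitz, vanishes at the initial position, and meets the curvature bound with a margin (Theorem 2).
3. The stiffness limit $K_\tau$ and the inertia limit $M_\tau$ are both approached by one two-port passive design. They obey $K_\tau\preceq4M_\tau/\tau^2$ (Theorem 3) and have closed forms for one axis (Proposition 1).
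4. Without the series damper, force feedback improves neither limit, however small the delay (Theorem 4).

*Outline:* Section II places the results among earlier work. Sections III and IV give the definitions and the model. Section V constructs the coupler, and Section VI derives the rendering limits. Section VII evaluates them for the actuator of [1]. Sections VIII and IX contain the discussion and conclusion. All proofs are in the Appendix.

## II. Related Work

### A. Passivity of SEA and SDEA

Vallery *et al.* [6] showed that SEA under VSIC cannot passively exceed its physical stiffness. Tosun and Patoglu [7] gave exact passivity conditions for that architecture. The closest architecture-independent result is due to Kenanoglu and Patoglu [8]. They extended the stiffness bound of SEA to causal controllers and exhibited linear controllers for SDEA that exceed it. Newman [9] studied the limits that passivity places on masking inertia and proposed a spring-damper mechanical filter. These works do not determine the best performance of SDEA over all delayed controllers.

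### B. Delay, Sampling and Virtual Couplers

For a rigid device with friction $B$ and sampling period $T_s$, Colgate and Schenkel [10] obtained the stiffness bound $2B/T_s$. Delay is treated in [11], [12], and nonlinear environments in [13]. Wave variables make a delay behave as a uniform transmission line [14], [15], whose apparent stiffness and inertia are known [15], [16]. Our coupler reduces to this line for a rigid device. Kristalny and Cho [17] parametrized the admittances attainable by linear delayed teleoperators.

### C. Continuation Problems and Dead-Time Control

A delay fixes the initial segment of the closed-loop impulse response. Finding all passive *linear time-invariant* closed loops is therefore an instance of Krein's continuation problem [18], [19]. In that setting, the parametrization in Theorem 1 corresponds to Krein's description of all continuations, and $K_\tau$ to the largest spectral mass at zero frequency. The integral equation $Tg=\mathbf 1$ used below is Krein's, and also appears in acoustics [20]. Related parametrizations, and optimization over the delay interval, are standard in dead-time $H^\infty$ control [21], [22].

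We also use Willems' idea of available storage [23], Rockafellar's construction of a potential from chains [24], and quadratic sup-convolution [25]. To our knowledge, the new points are the universality of one coupler for arbitrary nonlinear controllers, the characterization of renderable force laws, and the exact delay-dependent limits of SEA and SDEA. The proofs do not rely on the theories above.

## III. Preliminaries

### A. Signals

Let $\mathcal L$ be the space of locally square-integrable signals $[0,\infty)\to\mathbb R^n$, extended by zero to negative times. Let $\mathcal H$ consist of the locally absolutely continuous signals with zero initial value and derivative in $\mathcal L$. A causal map on $\mathcal L$ is called *Lipschitz* if it is Lipschitz in $L^2(0,t)$ for each finite $t$. The symbols $\preceq$ and $\prec$ compare symmetric matrices, and $|d|_K^2=d^\top Kd$.

### B. Passivity

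Let $f$ be the force applied by the operator, $v$ the end-effector velocity, and $x(t)=\int_0^tv$ its position. The environment port is described by an incident wave $a$ and a reflected wave $b$. The environment absorbs the power $|a|^2-|b|^2$. A *termination* is a causal map $a\mapsto b$. A rigid wall is $b=a$, and free space is $b=-a$.

**Definition 1 (Passivity).** A closed loop is *passive with initial energy* $\beta\ge0$ if $\int_0^tf\cdot v\ge-\beta$ for all $t$ and all trajectories. Passivity of a termination is defined in the same way, with the integrand $|a|^2-|b|^2$. A two-port is passive if $\int_0^tf\cdot v\ge\int_0^t(|a|^2-|b|^2)$ on all trajectories that start from rest.

We call a controller passive if its closed loop is passive.

### C. Performance

**Definition 2 (Rendering).** A controller *renders the force law* $\psi:\mathbb R^n\to\mathbb R^n$ if $f(t)\to\psi(\int_0^\infty v)$ whenever $v$ has bounded support. It *renders the stiffness* $K_d$ if $\psi(x)=K_dx$. It *renders the inertia* $M_d$, an invertible matrix, if $v(t)\to M_d^{-1}\int_0^\infty f$ whenever $f$ has bounded support.

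Thus stiffness is measured by moving the handle and holding it, and inertia by pushing the handle and releasing it. The transients are unrestricted.

## IV. System Description

### A. Uncontrolled Plant

Let $p$ be the motor velocity, $\delta$ the deflection of the series element, and $u$ the motor torque. The SDEA obeys
$$
M\dot p+Bp=f+u,\qquad f=K_f\delta+B_f\dot\delta,\qquad v=p+\dot\delta, \tag{1}
$$
where $M,B,K_f,B_f$ are symmetric positive definite $n\times n$ matrices. SEA is the case $B_f=0$. As in [1], the end-effector mass is counted with the operator.

Eliminating the internal variables gives
$$
f=Dv+h*v+c. \tag{2}
$$
Here $D=B_f$, and $D+\hat h(s)=[(Ms+B)^{-1}+s(B_fs+K_f)^{-1}]^{-1}$ is the impedance of the unpowered device. The signal $c$ is the part of the port force caused by the motor torque:
$$
u=-\left[I+s(Ms+B)(B_fs+K_f)^{-1}\right]c. \tag{3}
$$
For SDEA, $u\in\mathcal L$ if and only if $c\in\mathcal H$.

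For $\nu\in L^2(0,\tau)$, define
$$
Z\nu=D\nu+h*\nu,\qquad W(\nu)=\langle\nu,Z\nu\rangle,
$$
with the inner product of $L^2(0,\tau)$. Then $W(\nu)$ is the work needed to move the unpowered device from rest with velocity $\nu$. For (1),
$$
W(\nu)=\tfrac12|\delta(\tau)|^2_{K_f}+\tfrac12|p(\tau)|^2_M+\int_0^\tau\left(|p|_B^2+|\dot\delta|^2_{B_f}\right). \tag{4}
$$

**Assumption 1.** In (2), $D$ is symmetric positive definite, $h$ is a $C^1$ function with symmetric values, and $W(\nu)>0$ for all $\nu\neq0$.

Every SDEA satisfies this assumption, by (4). So does a rigid device whose mass is counted with the operator, for which $D=B$, $h=0$ and $c=-u$. Lemmas 1–3 and Theorems 1–3 hold for every plant that satisfies Assumption 1.

### B. Controllers

**Definition 3.** A *controller with delay* $\tau$ is a causal map $\Phi:\mathcal L\to\mathcal L$, acting through
$$
c=0\ \text{ on }[0,\tau),\qquad c(\cdot+\tau)=\Phi(v).
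$$
It is *regular* if its values lie in $\mathcal H$.

This covers any deterministic law that computes $u(t)$ from plant signals measured up to time $t-\tau$. Indeed, induction over intervals of length $\tau$ shows that all those signals are causal functions of $v$. Our impossibility results hold for all controllers. The controllers that approach the limits are regular, so their torque lies in $\mathcal L$.

### C. Simplifying Assumptions

The plant is linear, exactly known, and initially at rest. The delay is constant and applies to every feedback path. Saturation and sensor noise are neglected.

## V. Two-Port Passivity and the Universal Coupler

On $L^2(0,\tau)$, define
$$
T=Z+Z^*=2D+H,\qquad (H\nu)(\sigma)=\int_0^\tau h(|\sigma-\rho|)\,\nu(\rho)\,d\rho,
$$
so that $W(\nu)=\frac12\langle\nu,T\nu\rangle$. Let $(J\nu)(\sigma)=\nu(\tau-\sigma)$. Let $\mathbf 1$ be the constant function equal to the identity matrix, so that $\mathbf 1^*\nu=\int_0^\tau\nu$. Operators act on matrix functions column by column.

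Define symmetric matrices $K_\tau$ and $M_\tau$ by two least-work problems:
$$
\tfrac12d^\top K_\tau d=\inf_{\mathbf 1^*\nu=d}W(\nu),\qquad
\tfrac12P^\top M_\tau^{-1}P=\inf_{\mathbf 1^*Z\nu=P}W(\nu). \tag{5}
$$
The first prescribes the displacement and the second the impulse.

**Lemma 1.** The operator $T$ is boundedly invertible. The functions $g=T^{-1}\mathbf 1$ and $\gamma=T^{-1}h$ belong to $H^1(0,\tau)$, and $\Gamma=D^{1/2}g(0)$ is invertible. Moreover,
$$
Jg=g,\qquad g'=(J\gamma-\gamma)g(0),\qquad \mathbf 1^*\gamma=I-2g(0)^\top D, \tag{6}
$$
$$
K_\tau^{-1}=\mathbf 1^*g,\qquad M_\tau=\mathbf 1^*ZT^{-1}Z^*\mathbf 1. \tag{7}
$$

At time $t$, the controller can no longer affect the next $\tau$ seconds. An operator who stopped at time $t$ would feel the force
$$
\varphi_t(\sigma)=c(t+\sigma)+\int_0^th(t+\sigma-\rho)v(\rho)\,d\rho,\qquad 0\le\sigma\le\tau.
$$
Continuing instead with velocity $\nu$ costs the work $\langle\varphi_t,\nu\rangle+\frac12\langle\nu,T\nu\rangle$. The continuation that extracts the most energy, and the energy that it extracts, are therefore
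$$
w_t=-T^{-1}\varphi_t,\qquad E(t)=\tfrac12\langle w_t,Tw_t\rangle\ge0. \tag{8}
$$

**Definition 4 (Universal coupler).** The environment port of the coupler has the waves
$$
a(t)=D^{1/2}\big(v(t)-w_t(0)\big),\qquad b(t)=-D^{1/2}w_t(\tau). \tag{9}
$$

The endpoint values are defined, for almost every $t$, by $2Dw_t=-\varphi_t-Hw_t$. Written out, (9) reads
$$
a(t)=D^{1/2}v(t)+\tfrac12D^{-1/2}\Big(\varphi_t(0)-\int_0^\tau\gamma^\top\varphi_t\Big), \tag{10}
$$
$$
c(t+\tau)=2D^{1/2}b(t)+\int_0^\tau(J\gamma)^\top\varphi_t-\int_0^th(t+\tau-\rho)v(\rho)\,d\rho. \tag{11}
$$
Equation (10) gives the wave sent to the environment, and (11) is the control law. Both depend only on the plant and the delay.

The corresponding velocity, force and position at the environment port are
$$
v_e=2\Gamma^\top(a-b),\qquad f_e=\tfrac12\Gamma^{-1}(a+b),\qquad x_e(t)=\int_0^tv_e.
$$
They satisfy $f_e\cdot v_e=|a|^2-|b|^2$.

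**Lemma 2.** If $v\in\mathcal L$, and $c\in\mathcal H$ vanishes on $[0,\tau]$, then
$$
\partial_tw_t=w_t'-\gamma D^{-1/2}a+(J\gamma)D^{-1/2}b,\qquad x_e=x+\mathbf 1^*w_t. \tag{12}
$$

**Lemma 3 (Duality).** Exchanging the roles of $f$ and $v$ gives another plant that satisfies Assumption 1. The two plants have the same closed loops with delay $\tau$, and the same regular ones. The exchange replaces $K_\tau$ by $M_\tau^{-1}$ and $(a,b)$ by $(a,-b)$.

We write $\tilde\Gamma$ for the matrix $\Gamma$ of the dual plant.

**Theorem 1 (Universality).** Let Assumption 1 hold and let $\tau>0$.

(a) The coupler is a lossless two-port. For all $v,c\in\mathcal L$ with $c=0$ on $[0,\tau)$,
$$
\int_0^tf\cdot v=E(t)+\int_0^t\left(|a|^2-|b|^2\right). \tag{13}
$$

(b) An arbitrary controller with delay $\tau$ is passive with initial energy $\beta$ **if and only if** $\int_0^t(|a|^2-|b|^2)\ge-\beta$ for all $t$ on all of its trajectories.

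(c) Connecting a termination to the coupler defines a bijection from the Lipschitz terminations onto the Lipschitz controllers with delay $\tau$. In both directions, it preserves passivity (with the same $\beta$), linearity and time invariance. The controller is regular if and only if the termination takes values in $\mathcal H$.

*Remark 1.* Part (b) needs no continuity. It covers switching laws, adaptive laws and energy tanks. The Lipschitz condition in (c) only ensures that the interconnection has a unique solution.

*Remark 2.* For a rigid device, $\gamma=0$, and (10)–(11) become
$$
a(t)=\tfrac12B^{-1/2}(f+Bv)(t),\qquad b(t-\tau)=\tfrac12B^{-1/2}(f-Bv)(t).
$$
These are the wave variables of [14], [15], with the physical friction as wave impedance. Their sufficiency for passivity is classical. By Theorem 1, every passive controller for this device is a wave-variable controller, however it was designed.

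## VI. Performance Analysis

### A. Renderable Force Laws

**Theorem 2.** Let Assumption 1 hold.

(a) Suppose that a passive controller with delay $\tau$ renders $\psi$. Then there is a function $V:\mathbb R^n\to\mathbb R$, bounded below, such that
$$
V(x+d)\le V(x)+\psi(x)\cdot d+\tfrac12d^\top K_\tau d\qquad\text{for all }x,d. \tag{14}
$$
If $\psi$ is continuous, then $\psi=\nabla V$.

(b) Conversely, let $V$ be bounded below, with a Lipschitz gradient $\psi$ such that $\psi(0)=0$. Suppose that (14) holds with $\theta K_\tau$ in place of $K_\tau$ for some $\theta<1$. Define
$$
V_e(y)=\max_z\left[V(z)-\tfrac12|z-y|^2_{K_\tau}\right].
$$
Then the universal coupler with the spring-damper termination
$$
f_e=\nabla V_e(x_e)+(4\Gamma^\top\Gamma)^{-1}v_e \tag{15}
$$
is a regular controller that renders $\psi$. It is passive with $\beta=V(0)-\inf V$.

The potential need not be convex. Unilateral walls, detents and bistable switches are all included.

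*Remark 3.* The proof of (a) only needs arbitrarily late intervals of length $\tau$ during which the controller cannot react. A digital controller with period $T_s$ and computation delay $T_d$ has such an interval, with $\tau=T_s+T_d$, after each sample. Hence (a) holds for all such controllers. For a rigid device, $K_\tau=2B/\tau$, and $T_d=0$ gives the bound of [10].

### B. Z-Width of SDEA

For $\varepsilon>0$, let $\mathcal C_\varepsilon$ be the universal coupler with a filter on the returning wave. The environment receives $a$ and returns $b_e$, and
$$
\varepsilon\dot b=b_e-b,\qquad b(0)=0.
$$

**Theorem 3.** Let Assumption 1 hold.

(a) Every stiffness $K_d$ rendered by a passive controller with delay $\tau$ is symmetric, with $0\preceq K_d\preceq K_\tau$. Every inertia $M_d$ so rendered is symmetric, with $M_d\succeq M_\tau$. Conversely, each $0\preceq K_d\prec K_\tau$ and each $M_d\succ M_\tau$ is rendered by a regular passive controller with delay $\tau$.

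(b) The design $\mathcal C_\varepsilon$ is two-port passive, and it gives a regular controller with every Lipschitz termination. With a rigid wall and with free space it renders, respectively,
$$
K_d=\left(K_\tau^{-1}+2\varepsilon\Gamma^\top\Gamma\right)^{-1},\qquad M_d=M_\tau+2\varepsilon\tilde\Gamma^\top\tilde\Gamma. \tag{16}
$$

(c) The limits satisfy
$$
K_\tau\preceq\frac4{\tau^2}M_\tau, \tag{17}
$$
with equality if and only if $h=0$ on $[0,\tau]$.

**Proposition 1.** Consider a single-axis SDEA. Let $\lambda_1,\lambda_2$ be the roots with positive real part of
$$
B_fM^2\lambda^4-B_fB(B+B_f)\lambda^2+BK_f^2=0, \tag{18}
$$
and let $\kappa_i=\lambda_i\coth(\lambda_i\tau/2)$. If $\lambda_1\ne\lambda_2$, then
$$
\frac1{K_\tau}=\frac1{K_f}+\frac\tau{2B}-2\sum_i\xi_i\Big(M+\frac{B\kappa_i}{\lambda_i^2}\Big),\qquad
M_\tau=M+\frac{B\tau}2-2B\sum_i\zeta_i(B+M\kappa_i), \tag{19}
$$
where $(\xi_1,\xi_2)$ and $(\zeta_1,\zeta_2)$ are the unique solutions of
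$$
\sum_i\xi_i(B+M\kappa_i)=\frac1{2B},\qquad\sum_i\xi_i\frac{K_f+B_f\kappa_i}{\lambda_i^2}=\frac{B_f}{2BK_f}, \tag{20}
$$
$$
\sum_i\zeta_i(B\kappa_i+M\lambda_i^2)=\frac12,\qquad\sum_i\zeta_i\Big(B_f+\frac{K_f\kappa_i}{\lambda_i^2}\Big)=\frac{B_f}{2K_f}. \tag{21}
$$
The values for $\lambda_1=\lambda_2$ follow by continuity.

### C. Z-Width of SEA

SEA has $D=0$ and violates Assumption 1. Its limits are nevertheless given by (5).

**Theorem 4.** Let $B_f=0$ in (1), and consider passive controllers with delay $\tau>0$ and torque in $\mathcal L$. Every rendered stiffness and every rendered inertia is symmetric and satisfies
$$
K_d\preceq\Big(K_f^{-1}+\frac\tau2B^{-1}\Big)^{-1},\qquad M_d\succeq M+\frac\tau2B. \tag{22}
$$
For each $\varepsilon>0$, each right-hand side, with $\tau$ replaced by $\tau+\varepsilon$, is rendered by a passive linear controller with delay $\tau$ that measures only the motor velocity.

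## VII. Numerical Evaluations

Table I evaluates (19) and (22) for the actuator identified in [1]. In SI units, its parameters are $K_f=362$, $B_f=0.05$, $M=6.399\times10^{-4}$ and $B=0.169$. The SEA columns describe the same actuator with the damper removed.

**Table I.** Rendering limits over all passive controllers. Stiffness is in N·m/rad and inertia in $10^{-4}$ kg·m².

| Delay | Stiffness, SDEA | Stiffness, SEA | Inertia, SDEA | Inertia, SEA |
|---|---|---|---|---|
| 0.5 ms | 545 | 236 | 0.45 | 6.82 |
| 1 ms | 425 | 175 | 1.70 | 7.24 |
| 2 ms | 313 | 115 | 4.69 | 8.09 |

The delay-free analysis in [1] gives coupler stiffnesses of up to 415.5 under two-port passivity and 432 under absolute stability. With a delay of 1 ms, the first value can still be rendered passively, but no controller renders the second passively. With 2 ms, no passive controller reaches even the physical stiffness of 362.

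## VIII. Discussion

### A. The Cost of Two-Port Passivity

For a fixed architecture, two-port passivity is a stronger requirement than one-port passivity with a known environment. Once the coupler is chosen as in Definition 4, it costs nothing: Theorem 1(c) shows that every passive Lipschitz closed loop is still available.

The virtual damper required in [1] is therefore a feature of that architecture. Dissipation in the coupler does retain a practical role. By (3) and (11), the lossless coupler differentiates the returning wave. The filter in $\mathcal C_\varepsilon$ removes this derivative, and changes the two limits only by $O(\varepsilon)$.

### B. The Necessity of Physical Damping

By Theorem 4, a delayed SEA can neither reach its physical stiffness nor mask any of its motor inertia. SDEA behaves differently. Since $\|H\|=O(\tau)$, expanding $T^{-1}$ in (7) gives
$$
K_\tau=\frac{2B_f}\tau+K_f-B_fM^{-1}B_f+O(\tau),\qquad M_\tau=\frac\tau2B_f+O(\tau^2).
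$$
With any positive definite damper, a faster loop thus widens the Z-width without bound at both ends. Without the damper, the limits tend to $K_f$ and $M$. In this sense, the need for physical damping found in [1] holds for every architecture.

The benefit is bounded for a fixed motor and delay. The lower bounds on $W$ in the proof of Theorem 4 also hold when $B_f\succ0$, so $M_\tau\preceq M+\tau B/2$. By (17),
$$
K_\tau\preceq\frac{4M}{\tau^2}+\frac{2B}\tau
$$
for every choice of spring and damper.

### C. Limitations

The constructions use the exact plant model, and we have not analyzed their robustness to model errors. Their torque may be large when $\varepsilon$ is small. We do not claim that the limits themselves are attained, or that the bound of Remark 3 is sharp for SDEA with a zero-order hold. The results have not been tested on hardware.

## IX. Conclusion

For a linear SDEA with loop delay, one lossless coupler accounts for all passive controllers. Its stored energy is the energy that the operator could extract before the controller reacts. Two least-work problems over that same interval give the exact stiffness and inertia limits, and a single environment-independent design approaches both. Corresponding results under saturation and model uncertainty remain to be found.

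## Appendix

### Proof of Lemma 1

The operator $H$ is compact, and $T$ is injective because $W$ is positive. By the Fredholm alternative, $T$ is boundedly invertible. The kernel $k(\sigma)=h(|\sigma|)$ is Lipschitz on $[-\tau,\tau]$, so $H$ maps $L^2$ into $H^1$. Hence
$$
T^{-1}=(2D)^{-1}(I-HT^{-1})
$$
preserves $H^1$. Symmetry of $h$ gives $JZJ=Z^*$. Thus $J$ commutes with $T$, and $Jg=g$.

For $w\in H^1$, integration by parts gives
$$
(Tw)'=Tw'+h\,w(0)-(Jh)\,w(\tau). \tag{23}
$$
Taking $w=g$ yields $g'=(J\gamma-\gamma)g(0)$. If $g(0)d=0$, then $gd$ is constant and therefore zero, so $\mathbf 1d=Tgd=0$. Hence $g(0)$ and $\Gamma$ are invertible. Also,
$$
\mathbf 1^*\gamma=\int_0^\tau g^\top h=\big((Hg)(0)\big)^\top=I-2g(0)^\top D.
$$

Finally, for a bounded surjection $A:L^2\to\mathbb R^n$, the minimum of $\langle\nu,T\nu\rangle$ subject to $A\nu=d$ is $d^\top(AT^{-1}A^*)^{-1}d$. The Volterra operator $Z$ is invertible, so this applies to both $A=\mathbf 1^*$ and $A=\mathbf 1^*Z$. This proves (7). ∎

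### Proof of Lemma 2

The map $t\mapsto\varphi_t\in L^2(0,\tau)$ is locally absolutely continuous, each $\varphi_t$ lies in $H^1$, and $\partial_t\varphi_t=\varphi_t'+hv(t)$. Dropping the subscript $t$, we obtain
$$
T\partial_tw=(Tw)'-hv. \tag{24}
$$
By (23), the right side equals $Tw'-h(v-w(0))-(Jh)w(\tau)$. Applying $T^{-1}$ proves the first identity.

Now integrate that identity over $\sigma$. Since $v+w(\tau)-w(0)=D^{-1/2}(a-b)$, equation (6) gives
$$
\frac d{dt}(x+\mathbf 1^*w)=(I-\mathbf 1^*\gamma)D^{-1/2}(a-b)=2\Gamma^\top(a-b)=v_e.
$$
Both $x$ and $w$ vanish at $t=0$, which proves the second identity. ∎

### Proof of Lemma 3

The inverse of $v\mapsto Dv+h*v$ has the form $Yf=D^{-1}f+\tilde h*f$. Its Neumann series shows that $\tilde h$ is continuous and symmetric. The equation $D\tilde h=-hD^{-1}-h*\tilde h$ shows that it is $C^1$. Thus
$$
v=Yf+\tilde c,\qquad \tilde c=-Yc,
$$
has the form (2). The work is unchanged, so Assumption 1 holds, and the two problems in (5) are exchanged.

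The signals $c$ and $\tilde c$ determine each other causally, and one lies in $\mathcal H$ exactly when the other does. Given a controller and a force $f$, equation (2) can be solved for $v$ on successive intervals of length $\tau$. Hence $\tilde c(\cdot+\tau)$ is a causal function of $f$. The converse is proved in the same way.

Both plants have the same continuations on $[t,t+\tau]$, with the same work. The dual minimizer is therefore the force that accompanies $w_t$:
$$
\tilde w_t=\varphi_t+Zw_t=-Z^*w_t.
$$
The first expression gives $\tilde w_t(0)=f-Dv+Dw_t(0)$, and the second gives $\tilde w_t(\tau)=-Dw_t(\tau)$. Consequently,
$$
\tilde a=D^{-1/2}\big(f-\tilde w_t(0)\big)=a,\qquad \tilde b=-D^{-1/2}\tilde w_t(\tau)=-b.
$$
∎

### Proof of Theorem 1

Write $c_+=c(\cdot+\tau)$.

*(a)* By (8), (10) and (11), both sides of (13) are continuous in $(v,c_+)\in L^2(0,t)^2$. We may therefore assume $c\in\mathcal H$. By (24),
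$$
\dot E=\langle w,(Tw)'\rangle-(Hw)(0)\cdot v.
$$
The kernel $k'$ is odd and has symmetric values, so $\langle w,(Hw)'\rangle=0$. Hence
$$
\langle w,(Tw)'\rangle=\langle w,2Dw'\rangle=|w(\tau)|_D^2-|w(0)|_D^2.
$$
Since $f=Dv+\varphi_t(0)$, we also have $(Hw)(0)=Dv-f-2Dw(0)$. Substitution gives
$$
\dot E=f\cdot v-|v-w(0)|_D^2+|w(\tau)|_D^2=f\cdot v-|a|^2+|b|^2.
$$
As $E(0)=0$, this proves (13).

*(b)* Sufficiency follows from (13) and $E\ge0$. For necessity, fix a trajectory and a time $t$. Let $v^\sharp$ agree with $v$ on $[0,t]$, equal $w_t(\cdot-t)$ on $(t,t+\tau]$, and vanish afterwards. Because of the delay, $v$ and $v^\sharp$ produce the same $c$ on $[0,t+\tau]$. The force on $(t,t+\tau]$ is then $\varphi_t+Zw_t$, and the work done there is $-E(t)$. Passivity and (13) give
$$
-\beta\le\int_0^{t+\tau}f^\sharp\cdot v^\sharp=\int_0^tf\cdot v-E(t)=\int_0^t\left(|a|^2-|b|^2\right).
$$

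*(c)* By (10) and (11), the linear map $L:(v,c_+)\mapsto(a,b)$ has the form
$$
L=L_0+N,\qquad L_0=\operatorname{diag}\left(D^{1/2},\tfrac12D^{-1/2}\right).
$$
The operator $N$ consists of a delay by $\tau$ and of causal convolutions with locally bounded kernels.

Fix a horizon $t_1$, and give $L^2(0,t_1)$ the weight $e^{-2\mu t}$. The norm of $N$ tends to zero as $\mu\to\infty$. Hence $L^{-1}=L_0^{-1}+\bar N$, where $\bar N$ is causal and time invariant, and its norm also tends to zero.

A causal map with Lipschitz constant $\ell$ on $L^2(0,t_1)$ has the same constant on each shorter interval $(0,t)$. It also has this constant in the weighted norm, because the weight is a positive mixture of indicators of such intervals.

Given a Lipschitz termination $Q$ and a velocity $v$, the interconnection requires
$$
a=D^{1/2}\big(v-\bar N_1(a,Qa)\big),
$$
where the subscript denotes the first component. For large $\mu$, the right side is a contraction in $a$. There is thus a unique solution, and it is Lipschitz in $v$. Uniqueness on every horizon shows that it is causal and globally defined.

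Let $\Phi(v)$ be the second component of $L^{-1}(a,Qa)$. Then $\Phi$ is a Lipschitz controller, and $L(\operatorname{graph}\Phi)=\operatorname{graph}Q$. The same argument, with $L$ in place of $L^{-1}$, constructs $Q$ from $\Phi$. This proves the bijection. Linearity and time invariance pass between the two graphs, and passivity passes by (b).

Lastly, (11) has the form
$$
c_+-k_1*c_+=2D^{1/2}b+k_2*v,
$$
with $k_1$ bounded and $k_2\in C^1$. The term $k_2*v$ lies in $\mathcal H$. Convolution with $k_1$, or with its Volterra resolvent, preserves $\mathcal H$. Hence $c_+\in\mathcal H$ if and only if $b\in\mathcal H$. ∎

### Proof of Theorem 2

*(a)* Fix a chain $0=x_0,x_1,\dots,x_m$, put $d_i=x_{i+1}-x_i$, and let $\eta>0$. By (5) and density, there are smooth velocities $\nu_i$, compactly supported in $(0,\tau)$, with
$$
\mathbf 1^*\nu_i=d_i,\qquad W(\nu_i)\le\tfrac12|d_i|_{K_\tau}^2+\eta.
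$$

Suppose that the first $i$ moves have brought the handle to $x_i$. If it were held there forever, the resulting force $f_i$ would tend to $\psi(x_i)$. Choose $t_i$ so late that
$$
\langle f_i(t_i+\cdot),\nu_i\rangle\le\psi(x_i)\cdot d_i+\eta.
$$
Hold the handle until $t_i$, and then apply $\nu_i$. Because of the delay, the force during this move is exactly $f_i(t_i+\cdot)+Z\nu_i$. No work is done while the handle is held. Applying passivity and letting $\eta\to0$ gives
$$
\sum_{i=0}^{m-1}\left[\psi(x_i)\cdot d_i+\tfrac12|d_i|^2_{K_\tau}\right]\ge-\beta.
$$

Let $V(x)$ be the infimum of this sum over all chains that end at $x$. It is finite and at least $-\beta$. Appending one step to a chain proves (14). Applying (14) from $x+d$ back to $x$ gives
$$
V(x+d)-V(x)\ge\psi(x+d)\cdot d-\tfrac12|d|_{K_\tau}^2.
$$
For continuous $\psi$, the two inequalities imply $\nabla V=\psi$.

*(b) The potential $V_e$.* Adding the assumed inequality to its reverse gives
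$$
(\psi(z)-\psi(z'))\cdot(z-z')\le\theta|z-z'|^2_{K_\tau}.
$$
Thus $\Lambda(z)=z-K_\tau^{-1}\psi(z)$ is Lipschitz and strongly monotone in the $K_\tau$ inner product. It is therefore a bijection with a Lipschitz inverse.

The function maximized in the definition of $V_e(y)$ is strongly concave, with maximizer $\Lambda^{-1}(y)$. The envelope theorem gives $\nabla V_e=\psi\circ\Lambda^{-1}$, which is Lipschitz. Taking $z=y$ shows $V_e\ge V$. Since $\Lambda(0)=0$, we have $V_e(0)=V(0)$ and $\nabla V_e(0)=0$.

*Regularity and passivity.* Put $q=\nabla V_e(x_e)$. Equation (15) is equivalent to
$$
b=\Gamma q,\qquad\dot x_e=2\Gamma^\top(a-\Gamma q),\qquad x_e(0)=0.
$$
By Gronwall's inequality, this is a Lipschitz termination, and its values lie in $\mathcal H$. Theorem 1(c) gives a regular controller. By (13),
$$
\int_0^tf\cdot v=E(t)+V_e(x_e(t))-V(0)+\int_0^tv_e^\top(4\Gamma^\top\Gamma)^{-1}v_e. \tag{25}
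$$
This proves passivity with $\beta=V(0)-\inf V$.

*Convergence.* Let $v$ have bounded support, and let $x_\infty$ be the final position. The left side of (25) is eventually constant, so $v_e\in L^2(0,\infty)$. Set $\omega_t=w_t+gq(t)$. Using (6), (12) and $g(0)q=D^{-1/2}b$, we find
$$
\omega_t(\tau)=0,\qquad\partial_t\omega_t-\omega_t'=-\gamma D^{-1/2}(a-b)+g\dot q.
$$
The right side is bounded by $C|v_e(t)|$, uniformly in $\sigma$, for some constant $C$. Integration along the lines $t+\sigma=\text{const}$ gives
$$
\sup_\sigma|\omega_t(\sigma)|\le C\int_{t-\tau}^t|v_e|\longrightarrow0.
$$
By (7) and (12),
$$
\Lambda^{-1}(x_e)=x_e+K_\tau^{-1}q=x+\mathbf 1^*\omega_t\longrightarrow x_\infty.
$$
Hence $q\to\psi(x_\infty)$. Once $v$ vanishes, $f=\varphi_t(0)=q-(T\omega_t)(0)$, which has the same limit. ∎

### Proof of Theorem 3

*(a)* Apply Theorem 2(a) to $\psi(x)=K_dx$. Since $\psi$ is a gradient, $K_d$ is symmetric. The lower bound on $V$ gives $K_d\succeq0$, and (14) gives $K_d\preceq K_\tau$. The converse is Theorem 2(b) for $V=\frac12|x|^2_{K_d}$. By Lemma 3, the same statements hold for $M_d^{-1}$ and $M_\tau^{-1}$.

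*(b)* The filter is causal with gain at most one, so $\int_0^t|b|^2\le\int_0^t|b_e|^2$. Together with (13), this proves two-port passivity. The filter output lies in $\mathcal H$, so Theorem 1(c) gives regularity.

With a wall, $\varepsilon\dot b=a-b$. This is the termination (15) with $\nabla V_e(x_e)=(2\varepsilon\Gamma^\top\Gamma)^{-1}x_e$. It is exactly the termination that Theorem 2(b) assigns to the stiffness $K_d$ in (16).

With free space, $\tilde b=-b$ satisfies $\varepsilon\dot{\tilde b}=a-\tilde b$. By Lemma 3, this is the wall case for the dual plant, which gives $M_d$ in (16).

*(c)* Conjugation by $J$ shows that $\mathbf 1^*T^{-1}Z\mathbf 1=\mathbf 1^*T^{-1}Z^*\mathbf 1$. These two matrices add up to $\mathbf 1^*\mathbf 1=\tau I$, so each equals $\tau I/2$. With $R=Z^*\mathbf 1-\frac\tau2\mathbf 1K_\tau$, equation (7) gives
$$
M_\tau-\frac{\tau^2}4K_\tau=R^*T^{-1}R\succeq0.
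$$
Equality forces $R=0$. Then $(Z^*\mathbf 1)(\sigma)=D+\int_0^{\tau-\sigma}h$ is constant, so $h=0$ on $[0,\tau]$. Conversely, in that case $K_\tau=2D/\tau$ and $M_\tau=\tau D/2$. ∎

### Proof of Proposition 1

Center the interval at zero, so that it becomes $[-\tau/2,\tau/2]$. Since $JZJ=Z^*$, an even velocity $\nu$ solves $T\nu=1$ whenever its force $Z\nu$ equals $\frac12$ plus an odd function.

Equation (18) has no roots on the imaginary axis, so $S_i=\sinh(\lambda_i\tau/2)\ne0$. Define
$$
p_i=\frac{B\sinh\lambda_i\sigma-M\lambda_i\cosh\lambda_i\sigma}{S_i},\qquad
\delta_i=\frac{B\,(K_f\sinh\lambda_i\sigma-B_f\lambda_i\cosh\lambda_i\sigma)}{B_f\lambda_i^2S_i},
$$
$$
f_i=\frac{(B^2-M^2\lambda_i^2)\sinh\lambda_i\sigma}{S_i}.
$$
By (18), each triple solves (1) with $u=0$. Its force is odd, and its velocity $p_i+\delta_i'$ is even. Consider the solution
$$
(p,\delta,f)=\Big(\frac1{2B},\frac1{2K_f},\frac12\Big)+\sum_i\xi_i(p_i,\delta_i,f_i).
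$$
The conditions $p=\delta=0$ at $-\tau/2$ are exactly (20). When they hold, the velocity is $g$. Then
$$
K_\tau^{-1}=\int p+\delta(\tau/2)=\int p+\delta(\tau/2)+\delta(-\tau/2),
$$
which evaluates to the first formula in (19).

For the dual plant, consider
$$
(p,\delta,f)=\Big(\frac12,\frac B{2K_f},\frac B2\Big)-\sum_i\zeta_i(p_i',\delta_i',f_i').
$$
Its force is even, and its velocity is $\frac12$ plus an odd function. The initial conditions are (21). By Lemmas 1 and 3,
$$
M_\tau=\int f=\frac{B\tau}2-2\sum_i\zeta_i(B^2-M^2\lambda_i^2).
$$
The first equation of (21) turns this into the second formula in (19).

A solution of either homogeneous system gives an element of the kernel of $T$ or of its dual counterpart. The device then stays at rest, so $p\equiv0$. For $\lambda_1\neq\lambda_2$, the pair $p_1,p_2$ is linearly independent, and so is $p_1',p_2'$. Both systems are therefore nonsingular. Continuity of $K_\tau$ and $M_\tau$ in the parameters follows from (7). ∎

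### Proof of Theorem 4

*Necessity.* The proof of Theorem 2(a) uses only linearity of the plant, the delay, and smooth test pulses supported in $(0,\tau)$. It therefore applies to SEA with velocity pulses. It also applies with force pulses, because
$$
v=K_f^{-1}\dot f+(Ms+B)^{-1}(f+u)
$$
determines the closed-loop trajectory on successive intervals of length $\tau$. It remains to compute the least work of such pulses.

For velocity pulses, $W$ is continuous on $L^2$, so we may minimize over $L^2$. Put $y=\int_0^\tau p$. By (4) and Jensen's inequality, a displacement $d$ costs
$$
W\ge\tfrac12|d-y|^2_{K_f}+\frac1\tau|y|_B^2.
$$
This bound is approached for each $y$. Indeed, every smooth $p$ with $p(0)=\dot p(0)=0$ is a motion from rest, with $\delta=K_f^{-1}(M\dot p+Bp)$. Take $p=y/\tau$ outside two short end intervals. Modify it boundedly on those intervals to meet the initial conditions, $p(\tau)=0$, and $\delta(\tau)=d-\int_0^\tau p$. Minimizing over $y$ gives
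$$
\inf W=\tfrac12d^\top\Big(K_f^{-1}+\frac\tau2B^{-1}\Big)^{-1}d.
$$

For force pulses, the spring ends unloaded, so the work is $\frac12|p(\tau)|_M^2+\int_0^\tau|p|_B^2$. This expression is continuous in $f\in L^2$. We may thus minimize it over all $p\in H^1$ with $p(0)=0$ and $Mp(\tau)+By=P$. For given $p(\tau)$ and $y$, its infimum is $\frac12|p(\tau)|_M^2+|y|_B^2/\tau$, approached by nearly constant $p$. Minimizing under the constraint gives
$$
\inf W=\tfrac12P^\top\Big(M+\frac\tau2B\Big)^{-1}P.
$$
The argument of Theorem 3(a) now proves symmetry and (22).

*Sufficiency.* Define
$$
r_\pm(s)=\pm\frac{e^{-s\tau}}{1+\varepsilon s},\qquad Z_\pm=B\,\frac{1+r_\pm}{1-r_\pm},\qquad u=-(Z_\pm-B)p.
$$
Each law has delay $\tau$ and replaces the motor friction $B$ by $Z_\pm$. For $\operatorname{Re}s\ge0$ and $s\neq0$, we have $|r_\pm|<1$, so $Z_\pm$ has a positive definite Hermitian part. The closed loop is thus an interconnection of passive elements.

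As $s\to0$,
$$
sZ_+\to\frac{2B}{\tau+\varepsilon},\qquad\frac{Z_-}s\to\frac{\tau+\varepsilon}2B.
$$
With the plus sign, the transfer function from $v$ to $f$ is $[sK_f^{-1}+(Ms+Z_+)^{-1}]^{-1}$. With the minus sign, the transfer function from $f$ to $p$ is $(Ms+Z_-)^{-1}$. In the closed right half-plane, both are $O(1/|s|)$ at infinity and analytic except for a simple pole at zero. Their residues are
$$
\Big(K_f^{-1}+\frac{\tau+\varepsilon}2B^{-1}\Big)^{-1}\qquad\text{and}\qquad\Big(M+\frac{\tau+\varepsilon}2B\Big)^{-1}.
$$

After the pole is subtracted, each function lies in the Hardy space $H^2$ and so has a square-integrable impulse response. The convolution of that response with a square-integrable input tends to zero. For inputs of bounded support, the output therefore tends to the residue times the integral of the input. Since $v=p$ once $f$ vanishes, the stated stiffness and inertia are rendered. ∎
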